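# A Two-Layer Threshold Associative Memory Can Run Any Efficiently Computable Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Shafiei Kafraj, Krotov and Latham (2026) showed that a two-layer network with symmetric pairwise synapses and threshold hidden neurons can have exponentially many memories. In their theory, however, the memories are dictated by the architecture: they are all the sums of a set of nearly orthogonal components. We determine what else this network can do. We prove that it can reproduce the gradient dynamics of any smooth energy that a polynomial-size circuit can evaluate, whatever the depth of the circuit. The network has polynomially many neurons, each hidden neuron contacts at most three visible neurons, and no part of the state needs to be prepared in advance. As a consequence, a prescribed set of memories can be stored robustly with polynomial resources if and only if it has a polynomial-size decoder. With $N_h$ hidden neurons the recall error is of order $N_h^{-1/2}$, and we prove that this exponent is optimal. For an explicit, easily decoded set of memories, no choice of real weights does better until $N_h$ is exponentially large. Thus, two layers are universal for approximate recall, while exact recall can cost exponentially more.

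## 1 Introduction

An associative memory recalls a pattern by descending an energy landscape from a corrupted cue (Hopfield, 1982). Dense Associative Memories obtain richer landscapes from many-body interactions (Krotov and Hopfield, 2016; Demircigil et al., 2017), and recent models build the energy from attention layers and other deep computations (Ramsauer et al., 2021; Hoover et al., 2023). Real synapses connect pairs of neurons. It is therefore natural to ask which of these landscapes a network of reasonable size with pairwise synapses can realize.

Krotov and Hopfield (2021) realized several of them with one layer of hidden neurons, at the price of one hidden neuron per memory. Shafiei Kafraj, Krotov and Latham (2026) removed that price by using a threshold activation. When the $N_h$ hidden weight vectors are nearly orthogonal, all $2^{N_h}$ of their sums are stable. That work is our starting point.

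It leaves two questions open. First, meaningful memories are rarely free combinations of independent components. The components overlap, and only some combinations are allowed. Can the network store a set that we prescribe, and correct cues that violate its rules? Second, its energy is computed by a single hidden layer, and such functions need exponential width to approximate some deeper ones (Eldan and Shamir, 2016). Does this confine the network to shallow landscapes?

We answer both questions. Our main result, Theorem 1, is that the network can follow the gradient of any efficiently computable smooth energy. It does so by using weak activity in spare directions of the visible layer as scratch space. Theorem 2 deduces that the sets it can store are exactly those that can be decoded efficiently. Theorem 3 shows that the residual activity is unavoidable, and that our construction makes it as small as possible, up to a factor polynomial in the dimension.

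Earlier networks with exponential capacity store particular families, such as cliques (Hillar and Tran, 2018), expander codes (Chaudhuri and Fiete, 2019), or products of modules (Chandra et al., 2025). Lucas and Krotov (2026) learn parity-check codes using higher-order interactions, and Hoover et al. (2024) approximate kernel energies with random features.

The closest universality results are those of Orponen (1996) and Šíma and Orponen (2003), who showed that symmetric networks can simulate general computations from a specified initial state. A memory cannot assume such a state, because every point near a stored pattern must be attracted to it. Symmetric networks can also imitate feedforward ones if the couplings shrink geometrically from layer to layer (Xie and Seung, 2003; Scellier and Mishra, 2023). The force that a deep computation exerts on its own input is then exponentially weak. Reinhart and De les Coves (2026) study which effective energies Boltzmann machines represent efficiently. There the hidden spins are minimized over, whereas we must show that the dynamics finds them.

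Our proofs borrow several ideas. We use the predictive coding energy, whose equilibria approximate backpropagation (Whittington and Bogacz, 2017; Millidge et al., 2022), and whose poor conditioning at large depth is a known obstacle (Innocenti et al., 2025). We remove that obstacle with the min–max logic of Kleene (1952) and Zadeh (1965). We average over shifted grids as in Chen et al. (2009) and Fearnley et al. (2023). Our lower bound uses the correlation argument of Hajnal et al. (1993), which Martens et al. (2013) applied to restricted Boltzmann machines. Those lower bounds restrict the weights. We need no restriction, because the recall dynamics supplies the necessary bounds.

Section 2 defines the model. Section 3 states the results and explains the mechanisms behind them. Complete proofs are in the appendices.

## 2 Model

The network has $N_v$ linear visible neurons and $N_h$ threshold hidden neurons, with no connections inside either layer. Measuring time in units of the visible time constant and absorbing normalization factors, its dynamics is

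$$
\dot v=-v+\sum_{\mu=1}^{N_h}\xi_\mu\,\Theta(h_\mu-\theta_\mu),\qquad 
\tau_h\dot h_\mu=-h_\mu+\xi_\mu\cdot v . \tag{1}
$$

Here $\xi_\mu\in\mathbb R^{N_v}$ is the nonzero weight vector of hidden neuron $\mu$, and $\theta_\mu$ is its threshold. The function $\Theta(t)$ is $1$ for $t>0$ and $0$ otherwise. We work in the usual limit of fast hidden neurons,

$$
\dot v=-v+\sum_\mu\xi_\mu\,\Theta(\xi_\mu\cdot v-\theta_\mu), \tag{2}
$$

which descends the energy

$$
E(v)=\tfrac12|v|^2-\sum_\mu(\xi_\mu\cdot v-\theta_\mu)_+ . \tag{3}
$$

Solutions are absolutely continuous and satisfy the equation almost everywhere. They exist from every initial state (Lemma 1). We write $\Xi=\sum_\mu|\xi_\mu|$ for the total synaptic strength. The model is invariant under rotations of the visible layer and under the rescaling $(v,\xi,\theta)\mapsto(cv,c\xi,c^2\theta)$.

### 2.1 Storage and Basins of Attraction

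Let the memories form a set $\mathcal X\subset\mathbb R^n$, with $n\le N_v$. We write $v=(y,\zeta)$ with $y\in\mathbb R^n$, and identify a memory $x$ with $(x,0)$. The neurons in $\zeta$ are ordinary visible neurons, and cues may be corrupted there too.

The network *stores* $\mathcal X$ with radius $r$ and error $\epsilon$ if, for every $x\in\mathcal X$, every solution with $|v(0)-x|\le r$ satisfies
$$\limsup_{t\to\infty}|v(t)-x|\le\epsilon .$$
Storage is *exact* if $\epsilon=0$. The *recall time* is at most $T$ if $|v(t)-x|\le\epsilon$ for all $t\ge T$.

### 2.2 Efficiently Computable Energies

A circuit consists of two-input NAND gates acting on bits $\pm1$, with $+1$ meaning true. Its size $S$ counts gates and input wires. Its depth is unrestricted.

Let $U\subset(-1,1)^n$ be open. A circuit *evaluates* $\Phi:U\to[-1,1]$ to accuracy $\kappa$ if the following holds for some power of two $\ell\le\kappa$. Given the binary digits of any $y\in\ell\mathbb Z^n\cap U$, it outputs bits $o_1,o_2,\dots$ with $|\sum_i2^{-i}o_i-\Phi(y)|\le\kappa$. We write $U_\delta$ for the set of points whose closed $\delta$-ball lies in $U$.

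### 2.3 Biological Plausibility

The model uses only pairwise synapses and a bounded, local activation. We also want our constructions to work when neurons near threshold are unreliable. We therefore call $v(t)$ a *$\rho$-trajectory* if

$$
\dot v=-v+\sum_\mu s_\mu(t)\,\xi_\mu,\qquad s_\mu(t)\in[0,1],
$$

where $s_\mu=\Theta(\xi_\mu\cdot v-\theta_\mu)$ whenever $v$ is farther than $\rho$ from the hyperplane $\xi_\mu\cdot v=\theta_\mu$. Closer to the hyperplane, $s_\mu$ is arbitrary. Storage has *tolerance* $\rho$ if it holds for all $\rho$-trajectories. This covers threshold jitter, steep sigmoids and a small nonzero $\tau_h$ (Appendix D).

## 3 Results

### 3.1 Arbitrary Energy Landscapes

**Theorem 1.** *Let $\Phi\in C^2(U)$, with $|\Phi|$, $|\nabla\Phi|$ and $\|\nabla^2\Phi\|$ at most $1$. Let $0<\delta,\epsilon\le1$, and suppose that a circuit of size $S$ evaluates $\Phi$ to accuracy $\kappa=(\delta/50n)^2$. Put $P=(2S/\delta)^{c_0}$, where $c_0$ is an absolute constant.*

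*There is a network with*
$$N_v\le P,\qquad \Xi\le P,\qquad N_h\le P/\epsilon^2,$$
*in which each hidden neuron contacts at most three visible neurons, and there are numbers $\lambda,\rho\ge\epsilon^2/P$ and $t_0\le P+\log(1/\epsilon)$, such that every $\rho$-trajectory starting in $[-1,1]^{N_v}$ satisfies:*

1. *$|y(t)-y(0)|\le\delta$ for $t\le t_0$;*
2. *$|\zeta(t)|\le\epsilon$ for $t\ge t_0$;*
3. *for almost every $t\ge t_0$ at which $y(t)\in U_\delta$,*
$$
|\dot y+\lambda\nabla\Phi(y)|\le\lambda\delta . \tag{4}
$$

*The same holds with $\nabla\Phi(y)$ replaced by $\nabla\Phi(y)+\psi(y)$, where $\psi:\mathbb R\to[-1,1]$ is any prescribed $(1/\epsilon)$-Lipschitz function, applied to each coordinate.*

In words, the spare neurons settle before the cue has moved appreciably, and the cue then descends $\Phi$. In particular, a fixed point in the cube with $y\in U_\delta$ must have $|\nabla\Phi(y)|\le\delta$. The simulation thus creates no traps away from the nearly flat parts of $\Phi$. The bound of $1$ on $\Phi$ and its derivatives is only a normalization: a bound $L$ is handled by dividing $\Phi$ and $\delta$ by $L$. The last sentence of the theorem will be used to sharpen recall.

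The construction has three steps (Appendix A).

First, we turn the circuit into an analog program that cannot amplify errors. Since $\mathrm{NAND}(a,b)=-\min(a,b)$, each gate extends to a function that is 1-Lipschitz in the maximum norm. Errors then add along the circuit instead of multiplying. Averaging over shifted copies of the program removes the effect of digitizing $y$, and makes the gradient of its output close to $\nabla\Phi$.

Second, we give each node of the program a variable $z_j$ and penalize its prediction error. Because errors are not amplified, this energy has no spurious critical points in $z$, and its conditioning is polynomial at any depth. Once $z$ has relaxed, the force on $y$ is close to the gradient of the program's output.

Third, we put $\zeta=\alpha z$ with $\alpha$ small. Each term of the energy involves at most three variables, so threshold neurons can generate its forces. The small amplitude makes $z$ relax $\alpha^{-2}$ times faster than $y$, although all visible neurons have the same time constant. The forces on $y$ are of order $\alpha^2$, and the leak of $y$ must be cancelled to that accuracy. This is the only step that needs order $\epsilon^{-2}$ neurons.

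### 3.2 Storage of Prescribed Memories

Let $q$ be a power of two, and let $\mathcal X\subset q^{-1}\mathbb Z^n$ consist of vectors of norm at most $1/2$. A *decoder of radius* $r\le1/2$ is a circuit that maps each point of $q^{-1}\mathbb Z^n$ within distance $r$ of a memory to that memory.

**Theorem 2.**

*(a) Suppose that $\mathcal X$ has a decoder of size $S$ and radius $r>2\sqrt n/q$. For every $\epsilon\in(0,1]$, some network stores $\mathcal X$ with radius $r-2\sqrt n/q$, error $\epsilon$, tolerance $\rho$ and recall time $T$, where*
$$
N_v,\ \Xi\le \mathrm{poly}(S,q),\qquad N_h,\ T,\ 1/\rho\le \mathrm{poly}(S,q)/\epsilon^2 .
$$

*(b) Conversely, suppose that a network stores $\mathcal X$ with radius $r$, error $1/(8q)$, tolerance $\rho$ and recall time $T$. Then $\mathcal X$ has a decoder of radius $r$ and size $\mathrm{poly}(N_v,N_h,\Xi,T,1/\rho,q)$.*

The number of memories does not appear in these bounds, and neither do their overlaps. Up to polynomial factors and a rounding loss in the radius, the network can match any recall algorithm. The proof is in Appendix B.

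### 3.3 The Price of Accuracy

Can the error be removed, or made to decay faster? Consider the $4^k$ memories

$$
x(a,b)=\Big(a,\ b,\ \tfrac18(-1)^{a\cdot b}\Big)\in\mathbb R^{2k+1},\qquad a,b\in\{0,1\}^k, \tag{5}
$$

and call this set $\mathcal X_k$. Without the last coordinate, these are free combinations of $2k$ orthogonal components. They are stored exactly, with radius $1/4$, by $2k$ hidden neurons with unit weights and thresholds $1/2$. The last coordinate adds one faint feature that depends on the others.

The set $\mathcal X_k$ is easy to decode: round $a$ and $b$, and recompute the last coordinate. After rescaling, Theorem 2 with $q=O(k)$ therefore stores it with radius $1/4$, using $N_h,T\le\mathrm{poly}(k)/\epsilon^2$.

**Theorem 3.**

*(a) If a network (2), with any number of visible neurons and any real weights and thresholds, stores $\mathcal X_k$ with radius $1/4$ and error $\epsilon$, then*
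$$
N_h+1\ \ge\ \min\left\{\frac1{128\,\epsilon^2},\ \frac{2^{k/4}}{48(k+1)}\right\}.
$$

*(b) Replace the step functions in (2) by arbitrary continuous nondecreasing functions. If the network stores $\mathcal X_k$ with radius $1/4$, error $\epsilon\le1/8$ and recall time $T$, then*
$$
T\ \ge\ \min\left\{\frac1{64\,\epsilon^2},\ \frac{2^{k/2}}{2176\,(k+1)^2N_h}\right\}.
$$

So the best possible error on $\mathcal X_k$ is $N_h^{-1/2}$, up to a factor polynomial in $k$, until $N_h$ is exponentially large. For exact storage, adding one dependent feature raises the number of hidden neurons from $2k$ to $2^{\Omega(k)}$. Part (b) shows that the recall time in Theorem 2 also has the optimal exponent, and that another monotone activation cannot improve it.

The key to part (a) is that a threshold network cannot travel far on a nearly flat landscape. Call $x^*$ an *equilibrium* if $x^*=\sum_\mu s_\mu\xi_\mu$, where $s\in\{0,1\}^{N_h}$ and $s_\mu=\Theta(\xi_\mu\cdot x^*-\theta_\mu)$ whenever $\xi_\mu\cdot x^*\ne\theta_\mu$.

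**Lemma 1.** *From every state $v_0$ there is a solution of (2) that converges to an equilibrium $x^*$ with*
$$
E(v_0)-E(x^*)\ \ge\ \frac{|v_0-x^*|^2}{2(N_h+1)} .
$$

Correcting the last coordinate of (5) thus releases energy of order at least $1/N_h$, while an error $\epsilon$ can account for only $\epsilon^2/2$. If $\epsilon^2\ll1/N_h$, the energy itself must reveal $(-1)^{a\cdot b}$, and a single hidden layer cannot do this cheaply. The details are in Appendix C.

### 3.4 Examples

*Softmax memories with exponentially many patterns.* The energy of Ramsauer et al. (2021) is
$$\Phi(y)=\tfrac12|y|^2-\beta^{-1}\log\sum_{x\in\mathcal X}e^{\beta x\cdot y}.$$
Its usual two-layer implementation needs a nonlocal activation and $|\mathcal X|$ hidden neurons. Suppose that $\mathcal X$ consists of the binary strings of length $n$ accepted by a deterministic automaton of polynomial size, and that $1\le\beta\le\mathrm{poly}(n)$. Dynamic programming evaluates the sum, and $\Phi$ and its first two derivatives are polynomially bounded on the cube. Theorem 1 then runs this energy with polynomially many local threshold neurons, even when $|\mathcal X|$ is exponential.

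*Deep energies.* Theorem 1 likewise applies to any energy computed by a polynomial-size feedforward network, provided that the energy and its first two derivatives are polynomially bounded and it can be evaluated in polynomial time.

*Constrained compositions.* Theorem 2 applies to every error-correcting code with a polynomial-time decoder. It also applies to the sparse sums of an overcomplete dictionary whenever a compressed sensing algorithm recovers them stably. The components need not be orthogonal, or even linearly independent.

## 4 Conclusions

The restriction to two layers, pairwise symmetric synapses and a local threshold costs only polynomial overhead. Any efficiently computable smooth energy can be run by such a network, and any efficiently decodable set can be stored in it. The shallowness of the architecture appears instead in the precision of recall. The error can always be made to fall as $N_h^{-1/2}$, and for some simple sets it cannot fall faster at subexponential size.

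These results concern what the architecture can do, and they have limitations. The polynomials have high degree. The weights are constructed rather than learned, and they do not obey Dale's law. Hidden neurons have few synapses, but visible neurons have many. A memory may correspond to a small cluster of fixed points, and the network may stop near a saddle of $\Phi$, where $|\nabla\Phi|\le\delta$. The lower bound concerns fast hidden neurons and worst-case cues. It remains open whether training discovers the use of spare visible directions on which our construction depends.

## Appendix A. Simulation of an Energy: Proof of Theorem 1

In this appendix, $P$ denotes a quantity bounded by a fixed power of $2S/\delta$. It may change from line to line, and it never depends on $\epsilon$. The constants $P_1,\dots,P_4\ge1$ are of the same kind, but are fixed once chosen. Note that $n\le S$. We write $\langle a\rangle$ for a vector of norm at most $a$.

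### A.1 Programs That Do Not Amplify Errors

A *program* with $m\le P$ nodes consists of a vector $c\in\mathbb R^m$ with $\|c\|_1\le1$ and smooth functions $\gamma_1,\dots,\gamma_m$ of $(y,z)\in\mathbb R^n\times\mathbb R^m$ such that:

- (i) each $\gamma_j$ depends either on one coordinate of $y$, or on at most two of $z_1,\dots,z_{j-1}$;
- (ii) $|\gamma_j|\le3$ and $\sum_i|\partial\gamma_j/\partial z_i|\le1$, and $\partial\gamma_j/\partial z_i=0$ whenever $|z_i|\ge2$;
- (iii) the first and second derivatives of each $\gamma_j$ are bounded by $P$.

The equation $z=\gamma(y,z)$ has a unique solution $z^*(y)$, found node by node. The *output* of the program is $f(y)=c\cdot z^*(y)$.

Put $A=\partial\gamma/\partial z$, $B=\partial\gamma/\partial y$ and $e=z-\gamma(y,z)$. At every point, $A$ is strictly lower triangular with absolute row sums at most $1$. Hence $(I-A)^{-1}=\sum_{i<m}A^i$ has absolute row sums at most $m$. Also, (ii) and induction give $|z_j-z_j^*|\le j\|e\|_\infty$. Thus

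$$
\|(I-A)^{-1}\|\le m^{3/2},\qquad |z-z^*(y)|\le m^{3/2}|e| . \tag{6}
$$

Define $g(y,z)=B^\top(I-A)^{-\top}c$. By (iii) and (6), $g$ is bounded by $P$ and is $P$-Lipschitz on all of $\mathbb R^{n+m}$. Implicit differentiation gives $\partial z^*/\partial y=(I-A)^{-1}B$ and $\nabla f(y)=g(y,z^*(y))$. So $\nabla f$ is also bounded by $P$ and is $P$-Lipschitz.

### A.2 From a Circuit to a Program

**Lemma 2.** *There is a program whose output $f$ satisfies $|\nabla f-\nabla\Phi|\le3\delta/8$ on $U_\delta$.*

*Proof.* By fixing low-order input bits, we may assume that $\kappa/2<\ell\le\kappa$. We first build a program with one node for each input wire and each gate.

*Inputs.* The bit on an input wire is a step function of one coordinate $y_i$, constant on the grid cells of length $\ell$. Extend it periodically from $[-1,1)$ to $\mathbb R$. Smooth it on the last $\kappa\ell$ of each cell, keeping its values in $[-1,1]$ and its first two derivatives $O((\kappa\ell)^{-2})$. Call a point *good* if none of its coordinates lies in one of these transition intervals.

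*Gates.* Fix a smooth function $\chi$ with $\chi(t)=t$ on $[-1,1]$, $0\le\chi'\le1$, and $\chi'=0$ for $|t|\ge2$. Put $\sigma=\kappa/S$. For a gate with inputs $z_i,z_{i'}$, take

$$
\gamma_j=-\frac{\chi(z_i)+\chi(z_{i'})}2+\frac12\sqrt{(\chi(z_i)-\chi(z_{i'}))^2+\sigma^2}.
$$

Its partial derivatives are $-\chi'(z_i)(1-w)/2$ and $-\chi'(z_{i'})(1+w)/2$ for some $|w|<1$. So (i)–(iii) hold. On Boolean inputs, $\gamma_j$ is within $\sigma/2$ of NAND. By induction, at a good point every node is within $S\sigma/2=\kappa/2$ of its Boolean value.

Let $c$ hold the output weights $2^{-i}$, and call the output $f_0$. Then $|f_0|\le3$. At any good point of $U$ whose $\sqrt n\,\ell$-ball lies in $U$,

$$
|f_0-\Phi|\le\kappa/2+\kappa+\sqrt n\,\ell\le3\sqrt n\,\kappa . \tag{7}
$$

*Averaging.* Let $a=\delta/(8\sqrt n)$, and let the random shift $u$ have density $\pi(u)=\prod_i(a-|u_i|)_+/a^2$. Fix $y\in U_\delta$. Since $|u|\le\delta/8$ and $\sqrt n\,\ell\le\delta/8$, the bound (7) applies whenever $y+u$ is good. Integration by parts gives

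$$
\mathbb E\,\partial_i(f_0-\Phi)(y+u)=-\int(f_0-\Phi)(y+u)\,\partial_i\pi(u)\,du .
$$

Now $|\partial_i\pi|$ is $2/a$ times a probability density. The marginals of that density are supported on $[-a,a]$ and bounded by $1/a$. An interval of length $2a$ contains transition intervals of total length at most $\kappa(2a+2\ell)\le4\kappa a$. So under that density, $y+u$ fails to be good with probability at most $4n\kappa$. Using $|f_0-\Phi|\le4$ in that event, we obtain

$$
|\mathbb E\,\nabla(f_0-\Phi)(y+u)|\le\sqrt n\,\frac2a\,(3\sqrt n\,\kappa+16n\kappa)\le\frac{304\,n^2\kappa}\delta\le\frac\delta8 .
$$

The Hessian bound on $\Phi$ gives $|\mathbb E\,\nabla\Phi(y+u)-\nabla\Phi(y)|\le\delta/8$.

Finally, draw $K$ independent shifts and put $f(y)=K^{-1}\sum_{i\le K}f_0(y+u^{(i)})$. By Section A.1, $\nabla f_0$ is bounded by $P$ and is $P$-Lipschitz. Apply Hoeffding's inequality to each coordinate of $\nabla f$, at each point of a sufficiently fine net of $[-1,1]^n$ with at most $P^n$ points. For some $K\le P$, with positive probability,
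$$|\nabla f(y)-\mathbb E\,\nabla f_0(y+u)|\le\delta/8\quad\text{for all }y\in[-1,1]^n.$$
Fix such shifts. Placing the $K$ shifted programs side by side and dividing their output weights by $K$ gives a program with output $f$. The three errors add to $3\delta/8$. ∎

### A.3 An Energy That Runs the Program

For the program of Lemma 2, define

$$
G(y,z)=c\cdot z+\frac M2\,|z-\gamma(y,z)|^2,\qquad p=\nabla_zG .
$$

**Lemma 3.** *There are $2\le M\le P$ and $1/P\le\eta\le\delta/16$ such that:*

- *(a) if $|p|\le\eta$, then $\nabla_z^2G\succeq I$ and $|\nabla_yG-\nabla f|\le\delta/8$;*
- *(b) if $|z_j|\ge4$, then $\operatorname{sign}(z_j)\,p_j\ge1$.*

*Proof.* We have $p=c+M(I-A)^\top e$ and $\nabla_yG=-MB^\top e$. Therefore

$$
Me=(I-A)^{-\top}(p-c),\qquad \nabla_yG=g(y,z)-B^\top(I-A)^{-\top}p .
$$

Suppose that $|p|\le1$. By (6), $|Me|\le2m^{3/2}$, and so $|z-z^*(y)|\le2m^3/M$. Since $g$ is $P$-Lipschitz, there is a constant $P_1$, independent of $M$, for which

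$$
|\nabla_yG-\nabla f|\le P_1/M+P_1|p|
$$

and

$$
\nabla_z^2G=M(I-A)^\top(I-A)-\sum_jMe_j\nabla_z^2\gamma_j\succeq(M/m^3-P_1)\,I .
$$

Taking $M=\max\{16P_1/\delta,\ m^3(P_1+1)\}$ and $\eta=\delta/(16P_1)$ proves (a).

If $|z_j|\ge4$, column $j$ of $A$ vanishes by (ii). Then $p_j=c_j+M(z_j-\gamma_j)$ with $|\gamma_j|\le3$, so $\operatorname{sign}(z_j)\,p_j\ge M-1\ge1$. ∎

From now on we write $u=(y,z)$ and $Q=[-6,6]^{n+m}$. Let $P_2$ bound $|G|$, $|\nabla G|$ and $\|\nabla^2G\|$ on $Q$, and put $\eta_1=\eta/(16P_2)$.

### A.4 Forces from Threshold Neurons

We repeatedly use the following *staircase*. Let $\varphi$ be nondecreasing and $\Lambda$-Lipschitz on an interval, and divide the interval at points $\tau_0<\tau_1<\cdots$ with spacing $\Delta$. Let $\bar t$ be the point of the interval nearest to $t\in\mathbb R$. Then

$$
\Big|\varphi(\tau_0)+\sum_{i\ge1}\big(\varphi(\tau_i)-\varphi(\tau_{i-1})\big)s_i-\varphi(\bar t)\Big|\le2\Lambda\Delta , \tag{8}
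$$

provided that $s_i\in[0,1]$, and $s_i=\Theta(t-\tau_i)$ whenever $|t-\tau_i|>\Delta/2$. Indeed, for $t\in[\tau_i,\tau_{i+1}]$ the staircase lies between $\varphi(\tau_{i-1})$ and $\varphi(\tau_{i+1})$, and the cases at the ends are similar.

If $t=k\cdot u$ for a unit vector $k$, a step of height $w>0$ times $k$ is the force of one neuron with weight $wk$ and threshold $w\tau_i$. The constant term comes from a neuron that is always on. For now we give such neurons the threshold $-\infty$.

**Lemma 4.** *There are $C\le P$ and $\rho_0\ge1/P$, and at most $P$ pairs $(a_\nu,t_\nu)$, with the following properties. Each $a_\nu\in\mathbb R^{n+m}$ has at most three nonzero entries, and $\sum_\nu|a_\nu|\le P$. For $u\in Q$,*

$$
\Gamma:=\sum_\nu s_\nu a_\nu=Cu-\nabla G(u)+\langle\eta_1\rangle ,
$$

*provided that $s_\nu\in[0,1]$, and $s_\nu=\Theta(a_\nu\cdot u-t_\nu)$ whenever $u$ is farther than $\rho_0$ from the corresponding hyperplane.*

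*Proof.* The function $G$ is a sum of $m$ terms, each depending on at most three coordinates. Multiply each term by a fixed smooth cutoff in those coordinates, equal to $1$ on $[-6,6]^3$ and supported in $[-7,7]^3$. Extend it periodically, and convolve with the product Fejér kernel of order $N$.

Fejér means approximate a $\Lambda$-Lipschitz periodic function uniformly to within $O(\Lambda\log N/N)$, and they commute with differentiation. So for some $N\le P$ we obtain

$$
\tilde G(u)=\text{const}+\sum_{i=1}^J\phi_i(k_i\cdot u),\qquad|\nabla\tilde G-\nabla G|\le\eta_1/2\ \text{ on }Q .
$$

Here $J\le P$, each $k_i$ is a unit vector with at most three nonzero entries, and each $\phi_i$ is a sinusoid with $|\phi_i'|,|\phi_i''|\le C_0\le P$.

Complete $k_i$ to an orthonormal basis of vectors with at most three nonzero entries. Summing over the other basis vectors $k'$,

$$
\frac{C_0}2|u|^2-\phi_i(k_i\cdot u)=\Big[\frac{C_0}2(k_i\cdot u)^2-\phi_i(k_i\cdot u)\Big]+\frac{C_0}2\sum_{k'}(k'\cdot u)^2 .
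$$

Put $C=JC_0$. Up to a constant, $\frac C2|u|^2-\tilde G$ is then a sum of $J(n+m)$ convex functions, each of a single projection $k\cdot u$. On $Q$ these projections lie in $[-11,11]$. There, the derivative of each function is nondecreasing, $2C_0$-Lipschitz and bounded by $12C_0$. Replace each derivative by a staircase (8) with error at most $\eta_1/(2J(n+m))$, and let $\rho_0$ be half the spacing. ∎

### A.5 The Network and Its Dynamics

Take $\psi=0$ if no $\psi$ is prescribed. Put

$$
P_3=\sum_\nu|a_\nu|+5C\sqrt{n+m}+\sqrt n+1,\qquad\omega=\frac1{2P_3},\qquad\alpha=\frac\epsilon{P_4},\qquad\lambda=\omega\alpha^2 ,
$$

where $P_4$ is chosen below. The visible state is $v=(y,\zeta)=(y,\alpha z)$. There are three groups of hidden neurons.

1. For each $a_\nu=(a_\nu^y,a_\nu^z)$, a neuron with weight $\lambda(a_\nu^y,a_\nu^z/\alpha)$ and threshold $\lambda t_\nu$. Its input is $\lambda\,a_\nu\cdot u$.
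2. For each $y_i$, a staircase for $(1-\lambda C)t-\lambda\psi(t)$ on $[-1,1]$, with error $\lambda\eta_1/\sqrt n$. This function is nondecreasing and 2-Lipschitz, because $\lambda C\le1/10$ and $\lambda/\epsilon\le1/2$.
3. For each $\zeta_j$, a staircase for $(1-\omega C)t$ on $[-5\alpha,5\alpha]$, with error $\alpha\omega\eta_1/\sqrt m$.

Groups 1 and 3 contain at most $P$ neurons, and group 2 contains at most $P/\epsilon^2$. The total strength is $\Xi\le P$. Trajectories from the cube satisfy $|v|\le\sqrt{N_v}+\Xi$, so the thresholds $-\infty$ can be replaced by finite ones.

Let $\rho$ be the smallest of $\alpha\rho_0$ and the half-spacings in groups 2 and 3. Then $\rho\ge\epsilon^2/P$, and (8) and Lemma 4 apply along every $\rho$-trajectory.

Let $\bar y$ and $\bar z$ be the projections onto $[-1,1]^n$ and $[-5,5]^m$. At almost all times,

$$
\dot y=-(y-\bar y)+\lambda\big(\Gamma^y-C\bar y-\psi(\bar y)+\langle\eta_1\rangle\big), \tag{9}
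$$

$$
\dot z=-(z-\bar z)+\omega\big(\Gamma^z-C\bar z+\langle\eta_1\rangle\big). \tag{10}
$$

Both large parentheses have norm at most $P_3$, whatever the state. We now follow a trajectory through four stages.

**The cue moves slowly.** Initially $y=\bar y$, so (9) gives $|y-\bar y|\le\lambda P_3\le1/2$ at all times. Consequently

$$
|\dot y|\le2\lambda P_3=\alpha^2 . \tag{11}
$$

**The spare neurons become small.** Initially $|z_j|\le1/\alpha$, and (10) gives $|z_j(t)|\le5+\frac12+e^{-t}/\alpha$. So $u\in Q$ for all $t\ge\log(2/\alpha)$. From then on, Lemma 4 turns (10) into

$$
\dot z=-(1-\omega C)(z-\bar z)-\omega\big(p+\langle2\eta_1\rangle\big).
$$

By Lemma 3(b), whenever $|z_j|\ge5$ it decreases at rate at least $\omega(1-2\eta_1)\ge\omega/2$. After a further time $2/\omega$ we therefore have $z=\bar z$ permanently, and

$$
\dot z=-\omega\big(p+\langle2\eta_1\rangle\big). \tag{12}
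$$

**The program relaxes.** We require $P_2\alpha^2\le\omega\eta^2/16$. While $|p|\ge\eta/2$, we have $2\eta_1\le|p|/4$. Then (11) and (12) give

$$
\dot G\le-\tfrac34\omega|p|^2+P_2\alpha^2\le-\omega\eta^2/8 .
$$

Since $|G|\le P_2$, the trajectory reaches $|p|\le\eta/2$ within a further time $16P_2/(\omega\eta^2)$.

**It stays relaxed.** When $\eta/2\le|p|\le\eta$, Lemma 3(a) gives $\nabla_z^2G\succeq I$. Differentiating $p$ along the trajectory,

$$
\frac{d|p|}{dt}\le-\omega|p|+2\omega P_2\eta_1+P_2\alpha^2\le\omega\Big(-\frac\eta2+\frac\eta8+\frac\eta{16}\Big)<0 .
$$

Hence $|p|\le\eta$ at all times after

$$
t_0=\log(2/\alpha)+2/\omega+16P_2/(\omega\eta^2).
$$

Choose $P_4$ so large that $P_2\alpha^2\le\omega\eta^2/16$, $\alpha^2t_0\le\delta$ and $5\sqrt m\,\alpha\le\epsilon$. A polynomial value independent of $\epsilon$ suffices, since $\alpha^2\log(2/\alpha)\le2\alpha$.

Claim 1 now follows from (11), and claim 2 from $z\in[-5,5]^m$. For claim 3, let $t\ge t_0$ and $y\in U_\delta$. Then $y=\bar y$, and (9) and Lemma 4 give

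$$
\dot y=-\lambda\big(\nabla_yG+\psi(y)+\langle2\eta_1\rangle\big).
$$

Lemmas 2 and 3 give $|\nabla_yG-\nabla\Phi|\le\delta/2$, and we have $2\eta_1\le\delta/2$. This proves (4), including the version with $\psi$. ∎

## Appendix B. Prescribed Memories: Proof of Theorem 2

### B.1 From a Decoder to a Network

Let $U$ be the union of the open balls of radius $r-\sqrt n/q$ about the memories. Rounding a point of the ball about $x$ down to $q^{-1}\mathbb Z^n$ gives a point that the decoder maps to $x$. In particular, the balls are disjoint.

Define $\Phi(y)=\frac12|y-x|^2$ on the ball about $x$, and put $\delta=1/(16q)$. Rounding, decoding and computing the squared distance evaluates $\Phi$ to the required accuracy, with a circuit of size $S+\mathrm{poly}(n,\log q)$.

Apply Theorem 1 with $\epsilon'=\epsilon/2$ in place of $\epsilon$, and with

$$
\psi(t)=2\delta\,\max\{-1,\min\{1,\sin(2\pi qt)/\epsilon'\}\}.
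$$

This function has Lipschitz constant $\pi/(4\epsilon')\le1/\epsilon'$ and period $1/q$.

Suppose that $|v(0)-x|\le r-2\sqrt n/q$, and put $d=y-x$. After time $t_0$, and for as long as $|d|<r-\sqrt n/q-\delta$, we have $y\in U_\delta$ and

$$
\dot d_i=-\lambda\big(d_i+\psi(d_i)+\langle\delta\rangle\big).
$$

There are two cases in which $|d_i|$ must shrink.

- If $|d_i|\ge1/(4q)=4\delta$, it decreases at rate at least $\lambda(4\delta-2\delta-\delta)=\lambda\delta$.
- If $\epsilon'/(4q)\le|d_i|\le1/(4q)$, then $|\sin2\pi qd_i|\ge4q|d_i|\ge\epsilon'$. So $\psi(d_i)=2\delta\operatorname{sign}(d_i)$, and again the rate is at least $\lambda\delta$.

Thus $|d_i(t)|\le\max\{|d_i(t_0)|,\epsilon'/(4q)\}$. By claim 1 of Theorem 1,

$$
|d(t)|\le r-\frac{2\sqrt n}q+\delta+\frac{\sqrt n}{4q}<r-\frac{\sqrt n}q-\delta ,
$$

so the trajectory never leaves the region in which the argument applies. After time $T=t_0+1/(\lambda\delta)$, we have $|d|\le\sqrt n\,\epsilon'/(4q)\le\epsilon'$ and $|\zeta|\le\epsilon'$. Hence $|v-x|\le\epsilon$. ∎

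### B.2 From a Network to a Decoder

We may assume that $\rho\le1/(8q)$. Cues have norm at most $1$, so all speeds are at most $V=1+2\Xi$. The decoder simulates the network in time steps of length $\Delta=\rho/(4V)$, maintaining an estimate $\hat v$ within $\rho/4$ of the state.

At each step it computes, to within $\rho/4$, the signed distance from $\hat v$ to each hyperplane. It sets $s_\mu\in\{0,1\}$ according to the sign, and holds $s$ fixed during the step. Neurons whose hyperplanes lie outside the reachable ball are constant and can be hard-wired.

Throughout the step, the true signed distances are within $3\rho/4$ of the computed ones. The exact path driven by these values of $s$ is therefore a $\rho$-trajectory. Its update,
$$v\mapsto e^{-\Delta}v+(1-e^{-\Delta})\sum_\mu s_\mu\xi_\mu ,$$
does not amplify rounding errors, so logarithmically many digits suffice to maintain $\hat v$.

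After $\lceil T/\Delta\rceil$ steps, $|\hat v-x|\le1/(8q)+\rho/4<1/(2q)$. Rounding to the nearest grid point returns $x$. ∎

## Appendix C. The Lower Bound

### C.1 Proof of Lemma 1

Let $W$ be the matrix with columns $\xi_\mu$, and put $H(s)=\theta\cdot s-\frac12|Ws|^2$. Say that $s\in\{0,1\}^{N_h}$ is *consistent* with $v$ if $s_\mu=\Theta(\xi_\mu\cdot v-\theta_\mu)$ for every hyperplane that does not contain $v$. In that case

$$
E(v)=\tfrac12|Ws-v|^2+H(s). \tag{13}
$$

Start at $v_0$ with a consistent $s^0$, and alternate two operations.

*Flip.* Suppose that $v$ lies on hyperplane $\mu$. Flipping $s_\mu$ would change the velocity $w=Ws-v$ by $D=\pm\xi_\mu$. If $D\cdot w\ge0$, perform the flip. This preserves consistency and increases $|w|^2$ by at least $|\xi_\mu|^2$. By (13), it lowers $H$ by at least $\frac12|\xi_\mu|^2$.

*Flow.* When no flip is possible, the velocity leaves every hyperplane through $v$ on the side that agrees with $s$. Follow $\dot v=Ws-v$, which solves (2), until a hyperplane is reached. At that point a flip is possible.

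Each flip strictly lowers $H$, so there are finitely many flips. The last flow lasts forever and converges to $x^*=Ws^*$. By continuity, $s^*$ is consistent with $x^*$. So $x^*$ is an equilibrium, and $E(x^*)=H(s^*)$.

Let $w_0=Ws^0-v_0$, and let $\mathcal F$ be the set of neurons on which $s^0$ and $s^*$ differ. Each of these neurons flipped at least once, so

$$
E(v_0)-E(x^*)\ge\tfrac12|w_0|^2+\tfrac12\sum_{\mu\in\mathcal F}|\xi_\mu|^2 .
$$

On the other hand, $x^*-v_0=w_0+\sum_{\mu\in\mathcal F}\pm\xi_\mu$ is a sum of at most $N_h+1$ vectors. The Cauchy–Schwarz inequality completes the proof. ∎

### C.2 Correlation with a Single Neuron

**Lemma 5.** *Let $\alpha,\beta:\{0,1\}^k\to\mathbb R$ be arbitrary, and let $I$ be a half-line. For independent uniform $a,b$,*

$$
\big|\mathbb E\,(-1)^{a\cdot b}\,\mathbf 1[\alpha(a)+\beta(b)\in I]\big|\le(k+1)2^{-k/2}.
$$

*Proof.* This bound is standard. The matrix $((-1)^{a\cdot b})$ has norm $2^{k/2}$, so the sum of its entries over a rectangle $R\times R'$ has absolute value at most $\sqrt{2^k|R||R'|}$.

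Order the rows by $\alpha(a)$. In each column, the selected rows form an initial or final segment. Such a segment is a disjoint union of at most one dyadic interval of each length $2^j$, for $0\le j\le k$.

For fixed $j$, group the columns by the interval they use. This gives rectangles with disjoint row sets and disjoint column sets. By Cauchy–Schwarz, they contribute at most $2^{3k/2}$ in total. Sum over $j$ and divide by $4^k$. ∎

### C.3 Proof of Theorem 3

In both parts the energy has the form $E(v)=\frac12|v|^2-\sum_\mu F_\mu(\xi_\mu\cdot v)$, where $F_\mu$ is a convex antiderivative of the activation. At an equilibrium $x^*=\sum_\mu s_\mu\xi_\mu$, each $s_\mu$ is a subgradient of $F_\mu$ at $\xi_\mu\cdot x^*$. Hence

$$
E(v)=E(x^*)+\tfrac12|v-x^*|^2-\sum_\mu B_\mu(v), \tag{14}
$$

where

$$
B_\mu(v)=F_\mu(\xi_\mu\cdot v)-F_\mu(\xi_\mu\cdot x^*)-s_\mu\,\xi_\mu\cdot(v-x^*)\ge0 .
$$

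Each $B_\mu$ is a convex function of $\xi_\mu\cdot v$. In part (a) it is also monotone, because $s_\mu\in\{0,1\}$.

Put $x^\pm(a,b)=(a,b,\pm\frac18)$. One of these points is the memory $x=x(a,b)$. Call the other $\bar x$. It lies at distance $1/4$ from $x$, so both are cues for $x$.

**Step 1: the wrong feature has higher energy.** For (a), we may assume that $\epsilon^2\le1/(128(N_h+1))$, since otherwise there is nothing to prove. In particular $\epsilon\le1/8$. Lemma 1, started at $\bar x$, gives an equilibrium $x^*$ with $|x^*-x|\le\epsilon$ and
$$E(\bar x)-E(x^*)\ge\frac1{128(N_h+1)} .$$
By (14), $E(x)-E(x^*)\le\epsilon^2/2$. Therefore

$$
(-1)^{a\cdot b}\big(E(x^-)-E(x^+)\big)=E(\bar x)-E(x)\ge\Delta_0\quad\text{for all }a,b, \tag{15}
$$

with $\Delta_0=1/(256(N_h+1))$.

For (b), storage is understood to include the existence of the relevant solutions for all time. We may assume that $\epsilon^2\le1/(64T)$. A solution from $\bar x$ satisfies

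$$
E(\bar x)-E(v(T))=\int_0^T|\dot v|^2dt\ge\frac{|v(T)-\bar x|^2}T\ge\frac1{64T}.
$$

After time $T$ it stays in the closed $\epsilon$-ball about $x$, so $\int_T^\infty|\dot v|^2dt$ is finite. Some limit point $x^*$ is therefore an equilibrium in that ball, with $E(x^*)\le E(v(T))$. Using (14) as before gives (15) with $\Delta_0=1/(128T)$.

**Step 2: recall bounds the contribution of each neuron.** Fix an equilibrium $x_0$ within $\epsilon$ of $x(0,0)$, and from now on define the $B_\mu$ relative to $x_0$.

Let $v$ be any of the points $x^\pm(a,b)$. As in Step 1, there is an equilibrium $x^*$ within $\epsilon$ of $x(a,b)$ with $E(x^*)\le E(v)$. Both $v$ and $x^*$ lie within $\sqrt{2k}+\frac12\le2\sqrt k$ of $x_0$. Applying (14) about $x^*$ gives
$$E(x_0)\le E(x^*)+2k\le E(v)+2k .$$
Applying (14) about $x_0$ then gives

$$
\sum_\mu B_\mu(v)=\tfrac12|v-x_0|^2+E(x_0)-E(v)\le4k .
$$

Since every term is nonnegative, $0\le B_\mu(x^\pm(a,b))\le4k$ for all $\mu,a,b$. No assumption on the size of the weights has been used.

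**Step 3: many neurons are needed.** By (14),

$$
E(x^-)-E(x^+)=x_0\cdot(x^+-x^-)+\sum_\mu\big(B_\mu(x^+)-B_\mu(x^-)\big).
$$

The first term is independent of $a,b$ and has absolute value at most $1/16$. Since $\mathbb E(-1)^{a\cdot b}=2^{-k}$, its correlation with $(-1)^{a\cdot b}$ is at most $2^{-k}/16$.

For the other terms, write $B_\mu=\int_0^{4k}\mathbf 1[B_\mu>t]\,dt$. The input $\xi_\mu\cdot x^\pm(a,b)$ has the form $\alpha(a)+\beta(b)$. In (a), the event $B_\mu>t$ restricts this input to a half-line, or is trivial. By Lemma 5, each $B_\mu(x^\pm)$ has correlation at most $4k(k+1)2^{-k/2}$ with $(-1)^{a\cdot b}$. Averaging (15) gives

$$
\frac1{256(N_h+1)}\le\frac{2^{-k}}{16}+8k(k+1)N_h2^{-k/2}\le9(k+1)^2(N_h+1)\,2^{-k/2}.
$$

Hence $N_h+1\ge2^{k/4}/(48(k+1))$, which proves (a).

In (b), convexity gives at most two half-lines. Since $N_h\ge1$, the same calculation yields
$$\frac1{128T}\le17(k+1)^2N_h\,2^{-k/2},$$
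which proves (b). ∎

## Appendix D. Sigmoids and a Nonzero Hidden Time Constant

Suppose that each activation takes values in $[0,1]$ and agrees with the step function whenever $|h_\mu-\theta_\mu|>\rho|\xi_\mu|$. Then, in the limit of fast hidden neurons, every solution is a $\rho$-trajectory. Theorems 1 and 2(a) therefore hold unchanged for such sigmoids.

Now consider the full dynamics (1), with the hidden neurons started at $h(0)=0$. Then $h_\mu=\xi_\mu\cdot\tilde v$, where $\tau_h\dot{\tilde v}=v-\tilde v$ and $\tilde v(0)=0$. The number $V=1+|v(0)|+2\Xi$ bounds both $|v|$ and $|\dot v|$, so

$$
|\tilde v(t)-v(t)|\le Ve^{-t/\tau_h}+V\tau_h .
$$

If $\tau_h\le\rho/(2V)$, the right side is at most $\rho$ after time $t_*=\tau_h\log(2V/\rho)$. From then on, $v$ is a $\rho$-trajectory. Before then, it moves by at most $Vt_*$.

Theorems 1 and 2(a) thus apply to (1) from time $t_*$, for every cue lying at least $Vt_*$ inside the allowed set of initial states. A polynomial ratio of time constants makes this loss smaller than any given inverse polynomial.
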